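# The Speed Limit of Rigid Magnetic Microswimmers and When It Can Be Reached Without Orientation Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path following controllers for magnetic microswimmers usually rotate the field below the step-out frequency and do not measure the swimmer's orientation. We determine how much speed is available without these restrictions, for a neutrally buoyant rigid body of any shape with a permanent dipole, driven through unbounded Stokes flow by a uniform field of bounded amplitude. No waveform gives a mean speed above the speed $V_\star$ of the fastest steady conical rotation. That rotation can be unstable. Nevertheless, if the rotational mobility is not axisymmetric about the dipole, one open-loop field, designed from the known mobilities, gives mean speed exactly $V_\star$ in a prescribed direction from almost every initial orientation. In the axisymmetric case we compute the open-loop limit, which can be smaller. For non-axisymmetric swimmers we also obtain a randomized position feedback that follows a line with bounded error, at nearly optimal speed, in an unknown constant current whose cross-track component is below a chosen bound $V<V_\star$.

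## 1. Introduction

Magnetic microswimmers are candidates for drug delivery and micromanipulation. Their top speed determines which currents they can work against, and it is limited by the field amplitude that the coils can supply.

Mohammadi and Spong [1] design a straight-line path following controller for helical swimmers on the model of Mahoney *et al.* [2]. They assume that the swimmer turns in synchrony with the field and that its axis is aligned with the rotation axis. The permissible velocities are then modeled by a disc whose radius is set by the step-out frequency, and the orientation need not be measured. The coils, however, can produce many fields that violate these hypotheses. Can some other waveform swim faster than synchronous rotation? And does a controller lose speed by not knowing the orientation?

The closest earlier work concerns steadily rotating fields. Synchronous motions of bodies of arbitrary shape were studied by Meshkati and Fu [3] and by Morozov *et al.* [4]. Rüegg-Reymond and Lessinnes [5] parametrize all such motions in conical fields, optimize their speed, and propose ways of selecting the faster of two stable motions. In [6] they analyze slowly and rapidly rotating fields. Cohen *et al.* [7] propel V-shaped bodies with conical fields and find that the synchronous motions lose stability before they cease to exist. To our knowledge, the optimum over arbitrary time-dependent fields has not been determined, with or without orientation feedback.

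**Contributions of the paper.** We consider a neutrally buoyant rigid swimmer with a permanent dipole and known mobilities. First, we show that the steady optimum $V_\star$ of [5] is optimal among all bounded uniform fields: one point of the body frame never moves faster than $V_\star$. Second, we find the best speed that a single open-loop field can guarantee for almost all initial orientations. It equals $V_\star$ if the rotational mobility is not axisymmetric about the dipole, and it has a simple formula otherwise. For the V-shaped propeller of [7], it is strictly larger than the best speed of exponentially stable synchronous motions. Third, for non-axisymmetric swimmers we identify $V_\star$ as the threshold cross-current for following a line with bounded error from position measurements alone.

Several ingredients are classical. Our choice of reference point uses the normal form of a two-system of screws [8], and our minimax step is a planar instance of the Bhatia–Šemrl theorem [9]. Exchanging expanding and contracting directions is the mechanism of the Mañé–Bochi theorem [10], and resembles a spin echo. The role of the trace in stabilization is familiar from [11].

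Section 2 presents the model, and Section 3 states the problem and our strategy. Section 4 contains the results and proofs. Section 5 gives examples, and Section 6 discusses limitations.

**Notation.** We write $[a]x=a\times x$, and $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms. The matrix units are $E_{ij}$. The group $SO(3)$ carries its rotation-angle distance and its Haar probability measure. The target line is $\mathbb R\ell$ with $|\ell|=1$, and $x^\perp=x-(\ell\cdot x)\ell$.

## 2. Dynamical Model of Rigid Magnetic Microswimmers

Let $R\in SO(3)$ be the orientation of the swimmer and $p$ the position of a reference point fixed in its frame. Let $m$ be the unit dipole direction in that frame. The dynamics are [4, 5]

$$
\dot p=RG\tau+d,\qquad \dot R=R[F\tau+\nu],\qquad \tau=m\times R^\top B. \tag{1}
$$

The rotational mobility $F$ is symmetric positive definite, and the coupling mobility $G$ is arbitrary. We absorb the dipole strength and the maximal field amplitude into $F$ and $G$. A field $B(t)$ is then *admissible* if it is measurable and $|B|\le1$. The terms $d$ and $\nu$ are disturbances, and the swimmer is *free* if $d=\nu=0$. The matrix $\mathbf E$ of [1] is $GF^{-1}$.

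A *steady motion* of the free swimmer is one in which $b=R^\top B$ is constant. The field then turns on a cone, in synchrony with the body. For $\tau\ne0$ the speed along the rotation axis is $|F\tau\cdot G\tau|/|F\tau|$. Hence the best steady speed is [5]

$$
V_\star=\max_{\tau\perp m,\ |\tau|=1}\frac{|F\tau\cdot G\tau|}{|F\tau|}. \tag{2}
$$

Moving the reference point to $p+Rc$ replaces $G\tau$ by $G\tau+F\tau\times c$. This changes neither $V_\star$ nor any long-time mean velocity.

Choose a right-handed orthonormal body basis with $e_1=m$ in which

$$
F=\begin{pmatrix}f&\lambda\alpha&\mu\beta\\ \lambda\alpha&\lambda&0\\ \mu\beta&0&\mu\end{pmatrix},\qquad \lambda\ge\mu>0 .
$$

If $\lambda=\mu$, we also arrange that $\beta=0$. Several results use the following hypothesis.

**NA)** $F$ is not axisymmetric about $m$. Equivalently, $(\lambda-\mu,\alpha,\beta)\ne(0,0,0)$.

Let $R$ and $R\exp[\xi]$ be two free solutions in the same field, and let $b=R^\top B$. To first order, $\dot\xi=J(b)\xi$, where

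$$
J(b)\xi=(m\cdot\xi)Fb-(m\cdot b)F\xi-F(m\times b)\times\xi .
$$

For constant $b$ this is the stability matrix of [5]. Write $J(b)=b_1J_1+b_2J_2+b_3J_3$, and put

$$
u_1=e_1,\quad u_2=e_2+\alpha e_1,\quad u_3=e_3+\beta e_1,\quad \kappa=1+\alpha^2+\beta^2 .
$$

Then $Fe_2=\lambda u_2$ and $Fe_3=\mu u_3$, while

$$
u_3\times u_1=u_2-\alpha u_1,\quad u_1\times u_2=u_3-\beta u_1,\quad u_2\times u_3=\kappa u_1-\alpha u_2-\beta u_3 .
$$

In the basis $(u_1,u_2,u_3)$ we therefore have $J_1=-\Lambda$, with $\Lambda=\operatorname{diag}(0,\lambda,\mu)$, and

$$
J_2=\begin{pmatrix}\mu\alpha&\mu\kappa&0\\ \lambda-\mu&(\lambda-\mu)\alpha&\lambda\beta\\ 0&-\mu\beta&0\end{pmatrix},\qquad
J_3=\begin{pmatrix}\lambda\beta&0&\lambda\kappa\\ 0&0&-\lambda\alpha\\ \mu-\lambda&\mu\alpha&(\mu-\lambda)\beta\end{pmatrix}. \tag{3}
$$

**Remark 2.1.** If $(R,p)$ is a free solution for $B$ and $U\in SO(3)$, then $(UR,Up)$ is a free solution for $UB$.

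## 3. Problem Formulation and Solution Strategy

Define the *open-loop speed* $V_{\rm ol}$ as the supremum of those $V$ for which one admissible field gives the free swimmer

$$
\liminf_{t\to\infty}\ \ell\cdot p(t)/t\ \ge\ V\quad\text{for almost every }R(0).
$$

**Maximum-Speed Problem.** Find the largest mean speed allowed by admissible fields when the orientation is known. Find $V_{\rm ol}$. Decide in which constant currents the line can be followed from position measurements.

**Solution Strategy.** We proceed in four steps.

- **Step 1:** We choose a reference point for which $V_\star$ bounds the instantaneous speed.
- **Step 2:** We interrupt the fastest steady motion by short maneuvers that make orientation errors contract.
- **Step 3:** We gather almost all initial orientations into the region of contraction, and treat the axisymmetric case separately.
- **Step 4:** We close the position loop.

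## 4. Maximum-Speed Problem Solution

### 4.1. Step 1: The speed limit

**Theorem 4.1.** *For every $F$, $G$ and $m$ there is $c\in\mathbb R^3$ such that every solution of (1) with $\nu=0$ satisfies*

$$
\Big|\frac{d}{dt}(p+Rc)-d\Big|\le V_\star|B(t)|\quad\text{for almost all }t. \tag{4}
$$

*In particular, no admissible field, with or without feedback, gives the free swimmer a mean speed above $V_\star$.*

**Proof.** Let $n$ be a unit normal to the plane $\Pi=F(m^\perp)$. We have $n\cdot(F\tau\times c_0)=F\tau\cdot(c_0\times n)$, and $c_0\times n$ ranges over $\Pi$. We can therefore choose $c_0$ so that

$$
G_s\tau:=G\tau+F\tau\times(c_0+sn)\in\Pi\qquad\text{for all }\tau\perp m,\ s\in\mathbb R .
$$

Let $N(s)$ be the norm of $G_s$ on $m^\perp$. It is continuous and tends to infinity with $|s|$. Fix a minimizer $s$, and let $\mathcal M$ be the set of unit vectors $\tau\perp m$ with $|G_s\tau|=N(s)$. This set is either an antipodal pair or the whole unit circle.

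The even function $q(\tau)=G_s\tau\cdot(F\tau\times n)$ is half the $s$-derivative of $|G_s\tau|^2$. Suppose that $q$ has no zero on $\mathcal M$. Then it has one sign and is bounded away from zero on a neighborhood of $\mathcal M$. Outside that neighborhood, $|G_s\tau|$ is bounded away from $N(s)$. A small change of $s$ would thus decrease $N$, which is impossible.

Hence $q(\tau_\star)=0$ for some $\tau_\star\in\mathcal M$. The vector $G_s\tau_\star$ lies in $\Pi$ and is orthogonal to $F\tau_\star\times n$, so it is parallel to $F\tau_\star$. Consequently

$$
N(s)=\frac{|F\tau_\star\cdot G\tau_\star|}{|F\tau_\star|}\le V_\star .
$$

The reverse inequality follows from $F\tau\cdot G\tau=F\tau\cdot G_s\tau$. Taking $c=c_0+sn$ and using $|\tau|\le|B|$ gives (4). ∎

Unless stated otherwise, we now use this point as the reference point. Thus $G(m^\perp)\subset\Pi$, and $G\tau_\star=V_\star a$ for a unit vector $a$ parallel to $F\tau_\star$.

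**Remark 4.2.** Let $S=\operatorname{diag}(1,-1,-1)$, and suppose that $\alpha=\beta=0$. Then $S$ commutes with $F$ and equals $-I$ on $\Pi=m^\perp$. So if $(R,p)$ is a free solution, $(RS,p)$ is a free solution in the same field. Put $\mathcal Z=\{I,S\}$ in this case and $\mathcal Z=\{I\}$ otherwise. We write $\rho(R)$ for the distance from $R$ to $\mathcal Z$.

### 4.2. Step 2: Contracting pulses

A *pulse* is a piecewise constant function $b:[0,T]\to\mathbb R^3$ with $|b|\le1$. Starting from $(I,0,I)$, solve

$$
\dot{\bar R}=\bar R[F(m\times b)],\qquad \dot{\bar p}=\bar RG(m\times b),\qquad \dot X=J(b)X .
$$

The *field* of the pulse is $B=\bar Rb$. It is computed in advance and needs no measurement. The *label* of the pulse is $(\bar R(T),\bar p(T),X(T))$. Concatenating pulses with labels $(R_1,p_1,X_1)$ and $(R_2,p_2,X_2)$ gives the label $(R_1R_2,\ p_1+R_1p_2,\ X_2X_1)$.

We use the Chow–Rashevskii theorem in the following form [12]. For a driftless left-invariant system on a Lie group, with inputs in the unit ball, the elements reachable by piecewise constant inputs form a connected Lie subgroup. Its Lie algebra is generated by the input directions. The elements reachable in time at most one contain a neighborhood of the identity in this subgroup, so its compact subsets are reachable in bounded time.

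**Proposition 4.3.** *Assume NA and $V_\star>0$. Let $\mathcal H=GL^+(3)$ if $\lambda>\mu$, and $\mathcal H=\{\theta I:\theta>0\}$ if $\lambda=\mu$. The elements of any compact subset of $SE(3)\times\mathcal H$ are labels of pulses of uniformly bounded duration.*

**Proof.** The pair $((\bar R,\bar p),X^{-1})$ solves a left-invariant system with input directions $(\zeta(b),-J(b))$, where $\zeta(b)=(F(m\times b),G(m\times b))$. Let $\mathfrak g\subset\mathfrak{se}(3)\oplus\mathfrak{gl}(3)$ be the algebra they generate. Let $\mathfrak s$ be its projection to $\mathfrak{se}(3)$, and let $\mathfrak k=\{Y:(0,Y)\in\mathfrak g\}$.

The plane $\Pi$ generates $\mathfrak{so}(3)$, so $\mathfrak s$ maps onto $\mathfrak{so}(3)$. The kernel is a rotation-invariant space of translations, hence $0$ or $\mathbb R^3$. If it were $0$, then $\mathfrak s\cong\mathfrak{so}(3)$ would generate a compact group. But that group contains an unbounded screw motion, because $V_\star>0$. Thus $\mathfrak s=\mathfrak{se}(3)$.

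Since $\zeta(m)=0$, we have $\Lambda\in\mathfrak k$. The operator $\operatorname{ad}(0,\Lambda)$ preserves $\mathfrak g$ and vanishes on $\mathfrak{se}(3)$. In the basis of (3), it multiplies $E_{ij}$ by $\Lambda_{ii}-\Lambda_{jj}$. Hence the components of $J_2$ and $J_3$ in each of its eigenspaces with nonzero eigenvalue belong to $\mathfrak k$.

*Case $\lambda>\mu$.* The components of $J_2$ for $\pm\lambda$ give $E_{21},E_{12}\in\mathfrak k$. If $\lambda\ne2\mu$, the components of $J_3$ for $\pm\mu$ give $E_{31},E_{13}\in\mathfrak k$. These four matrices generate $\mathfrak{sl}(3)$.

If $\lambda=2\mu$, those components give instead

$$
Y_+=E_{31}+2\alpha E_{23}\in\mathfrak k,\qquad Y_-=2\kappa E_{13}+\alpha E_{32}\in\mathfrak k .
$$

The commutator of $E_{12}$ with $Y_+$ is $2\alpha E_{13}-E_{32}$. It is independent of $Y_-$, since $\kappa+\alpha^2>0$. So $\mathfrak k$ contains $E_{13},E_{32},E_{21}$, which again generate $\mathfrak{sl}(3)$. As $\operatorname{tr}\Lambda\ne0$, both subcases give $\mathfrak g=\mathfrak{se}(3)\oplus\mathfrak{gl}(3)$.

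*Case $\lambda=\mu$.* Now $\beta=0$, $\alpha\ne0$, and

$$
J_2=\lambda(\alpha E_{11}+\kappa E_{12}),\qquad J_3=\lambda\big(\kappa E_{13}+\alpha(E_{32}-E_{23})\big). \tag{5}
$$

The $J_i$ are block upper triangular with commuting diagonal blocks, so they generate a solvable algebra. Some iterated derived algebra of $\mathfrak g$ therefore lies in $\mathfrak{se}(3)\oplus0$. It still projects onto $\mathfrak{se}(3)$, which equals its own derived algebra. Thus $\mathfrak{se}(3)\oplus0\subset\mathfrak g$, and so $J_2\in\mathfrak k$. The component of $J_2$ for $-\lambda$ gives $E_{12}\in\mathfrak k$. Hence $E_{11}\in\mathfrak k$ and $I=E_{11}+\Lambda/\lambda\in\mathfrak k$.

In both cases the Chow–Rashevskii theorem completes the proof. ∎

The next proposition shows that contraction costs a vanishing fraction of the travel time, however unstable the fastest steady motion is.

**Proposition 4.4.** *Assume NA and $V_\star>0$. There is $C$ such that, for every $y\in\mathbb R^3$, some pulse has label $(I,y,X)$ with $\|X\|\le\frac14$ and duration at most*

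$$
|y|/V_\star+C\log(2+|y|).
$$

**Proof.** Let $b_\star=\tau_\star\times m$ and $J_\star=J(b_\star)$. Since $J$ is linear, we may replace $(\tau_\star,a)$ by $(-\tau_\star,-a)$ to ensure that $\operatorname{tr}J_\star\le0$. Holding $b_\star$ for time $s$ gives the label $(R_s,\,sV_\star a,\,e^{sJ_\star})$, where $R_s=\exp(s[F\tau_\star])$.

Choose $U\in SO(3)$ with $|y|Ua=y$. Precede this run by a pulse with label $(U,0,I)$, and follow it by a pulse with label $(R_s^\top U^\top,0,W)$, where $W\in\mathcal H$. The resulting block has label

$$
(I,\ sV_\star Ua,\ We^{sJ_\star}).
$$

If $\lambda>\mu$, take $s=|y|/(3V_\star)$. Write the singular value decomposition $e^{sJ_\star}=U_1\Sigma U_2^\top$ with $U_1,U_2\in SO(3)$. Let $P$ permute the three coordinates cyclically, and take $W=\frac12U_2PU_1^\top$. Since $(P\Sigma)^3=(\det\Sigma)I$, three blocks have displacement $y$ and

$$
X=(We^{sJ_\star})^3=\tfrac18e^{s\operatorname{tr}J_\star}I .
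$$

The matrix $W$ lies in the compact set $\frac12SO(3)$. By Proposition 4.3, the time spent outside the three runs is bounded independently of $y$.

If $\lambda=\mu$, use one block with $s=|y|/V_\star$ and $W=I$. By (5), and because $b_\star\perp m$, the eigenvalues of $J_\star$ have real parts $\operatorname{tr}J_\star,0,0$. Hence $\|e^{sJ_\star}\|=O((1+s)^2)$. It suffices to append $O(\log(2+s))$ copies of a fixed pulse with label $(I,0,\frac12I)$. ∎

We allow disturbances of the form

$$
|d(t)-d_0|\le\delta,\qquad|\nu(t)|\le\delta, \tag{6}
$$

where $d_0$ is constant. The remainders may depend on the state, so (6) covers a small residual weight and its torque.

**Corollary 4.5.** *Fix $T>0$ and any reference point in (1). There are $r,K>0$ with the following property. Apply the field of a pulse of duration $T$ and label $(I,y,X)$, with $\|X\|\le\frac14$. If (6) holds and $\rho_0:=\rho(R(0))\le r$, then*

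$$
\rho(R(T))\le\tfrac12\rho_0+K\delta,\qquad |p(T)-p(0)-y-Td_0|\le K(\rho_0+\delta). \tag{7}
$$

**Proof.** By Remark 4.2, the free swimmer started at $Z\in\mathcal Z$ returns to $Z$, translated rigidly by $y$. The derivative of $R(0)\mapsto R(T)$ at $Z$ has norm at most $\frac14$. By Grönwall's inequality, the free time-$T$ flow has first and second derivatives bounded uniformly over admissible fields. Taylor's formula then gives (7) for $\delta=0$ and small $r$. The disturbances change $R(T)$ and $p(T)-Td_0$ by $O(\delta)$, again uniformly. ∎

### 4.3. Step 3: Open-loop attainment

We first show that a slowly rotating field erases the initial orientation, up to the symmetry $\mathcal Z$. For $(\alpha,\beta)\ne0$, the leading-order form of this behavior appears in [6].

We use the persistence theorem for normally hyperbolic invariant circles [13]. Such a circle survives a $C^1$-small perturbation of the vector field. If it is attracting, each orbit in a fixed neighborhood is asymptotic to an orbit on the perturbed circle. If it is repelling, each orbit off the perturbed circle leaves a fixed neighborhood.

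**Proposition 4.6.** *Assume NA. There are an admissible field $B^{\rm s}$ and a free solution $R^{\rm s}$ in it such that $\rho(R^{\rm s}(t)^\top R(t))\to0$ for almost every initial orientation of the free swimmer.*

**Proof.** Take $B^{\rm s}(t)=\exp(\epsilon t[\ell])B_0$ with a unit vector $B_0\perp\ell$. Put $Q=\exp(-\epsilon t[\ell])R$, $b=Q^\top B_0$ and $\gamma=Q^\top\ell$. Then

$$
\dot Q=Q[F\tau-\epsilon\gamma],\qquad \frac{d}{dt}(m\cdot b)=\tau\cdot F\tau-\epsilon\,\tau\cdot\gamma . \tag{8}
$$

For $\epsilon=0$, the circles $\{b=\pm m\}$ consist of equilibria with eigenvalues $0,\mp\lambda,\mp\mu$. For small $\epsilon>0$ they persist as an attracting circle $\Gamma_+$ and a repelling circle $\Gamma_-$. Outside fixed neighborhoods of the form $\{\pm m\cdot b>1-\eta\}$, the function $m\cdot b$ increases at a rate bounded below. Hence every orbit off $\Gamma_-$ is asymptotic to an orbit on $\Gamma_+$.

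The orthonormal pair $(b,\gamma)$ determines $Q$. Equilibria of (8) thus correspond to unit vectors $b$ with $|F(m\times b)|=\epsilon$ and

$$
b\cdot F(m\times b)=b_1(\mu\beta b_2-\lambda\alpha b_3)+(\mu-\lambda)b_2b_3=0. \tag{9}
$$

The equilibria on $\Gamma_+$ are exactly those with $b=m+O(\epsilon)$. The linearization there is $J(b)$. It has two eigenvalues near $-\lambda$ and $-\mu$, and one small real eigenvalue.

If $(\alpha,\beta)\ne0$, equation (9) defines a smooth curve through $m$ on the sphere. There are exactly two such equilibria,

$$
b=m\pm\epsilon\chi\,(0,\lambda\alpha,\mu\beta)+O(\epsilon^2),\qquad\chi>0 .
$$

To first order, the small eigenvalue is the $(1,1)$ entry of $b_2J_2+b_3J_3$ in (3). It therefore equals $\pm\epsilon\chi\lambda\mu(\alpha^2+\beta^2)+O(\epsilon^2)$. There is one sink and one hyperbolic saddle.

If $\alpha=\beta=0$, then $\lambda>\mu$ and (9) reads $b_2b_3=0$. There are four such equilibria, and (3) gives

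$$
\det J(b)=b_1(\lambda-\mu)(\mu^2b_2^2-\lambda^2b_3^2).
$$

The two with $b_3=0$ are hyperbolic saddles. The two with $b_2=0$ are sinks, and they are exchanged by $Q\mapsto QS$.

In both cases every orbit on the circle $\Gamma_+$ converges to an equilibrium. The circle $\Gamma_-$ and the stable manifolds of the saddles have measure zero. So almost every orbit converges to a point of $Q_{\rm s}\mathcal Z$, where $Q_{\rm s}$ is a sink. Take $R^{\rm s}(t)=\exp(\epsilon t[\ell])Q_{\rm s}$. ∎

**Corollary 4.7.** *Assume NA and $V_\star>0$, and let $r,\eta>0$. There are a duration $D$, a set $\mathcal A\subset SO(3)$ of measure at least $1-\eta$, and admissible "reset" fields $B_U$ on $[0,D]$, indexed by $U\in SO(3)$, with the following property. Under $B_U$, a free swimmer with $R(0)\in U\mathcal A$ has $\rho(R(D))\le r$.*

**Proof.** By Proposition 4.3 and Remark 2.1, any known orientation can be steered to $I$ in a fixed time. The corresponding flows have a common Lipschitz constant $L$. Choose $t_0$ so that the set $\mathcal A$ of initial orientations with $\rho(R^{\rm s}(t_0)^\top R(t_0))\le r/L$ under $B^{\rm s}$ has measure at least $1-\eta$. Let $B_U$ consist of $UB^{\rm s}$ on $[0,t_0]$, followed by a field that steers $UR^{\rm s}(t_0)$ to $I$. Remarks 2.1 and 4.2 give the claim. ∎

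For any fixed $R$, a uniformly random $U$ satisfies $R\in U\mathcal A$ with probability at least $1-\eta$. The duration of a reset is therefore independent of how earlier fields have redistributed the orientations.

**Theorem 4.8.** *Assume NA. There is one admissible field under which the free swimmer satisfies*

$$
\lim_{t\to\infty}p(t)/t=V_\star\ell\qquad\text{for almost every }R(0).
$$

*In particular, $V_{\rm ol}=V_\star$, and the supremum is attained.*

**Proof.** We may assume $V_\star>0$. For $n\ge1$, take the pulse of Proposition 4.4 with $y=n\ell$. Pad it with $b=0$ to the duration $T_n=n/V_\star+C\log(2+n)$. Let $r_n,K_n$ be the constants of Corollary 4.5, with $r_n$ decreased so that $K_nr_n\le1$. Let $D_n$ and $\mathcal A_n$ be given by Corollary 4.7 for $(r_n,2^{-n})$. Choose integers $M_n$ with

$$
M_nT_n\ge n\,(D_{n+1}+T_{n+1}). \tag{10}
$$

Stage $n$ of the field consists of a reset $B_{U_n}$, followed by $M_n$ copies of the field of the $n$th pulse.

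We choose the $U_n$ inductively. Let $\pi_n$ be the image of Haar measure under the stages before stage $n$. By Fubini's theorem, the average of $\pi_n(U\mathcal A_n)$ over $U$ is at least $1-2^{-n}$. Fix $U_n$ with $\pi_n(U_n\mathcal A_n)\ge1-2^{-n}$. By the Borel–Cantelli lemma, for almost every $R(0)$ all sufficiently late resets end with $\rho\le r_n$.

Fix such an $R(0)$, and put $z(t)=p(t)-V_\star t\ell$. By (7), every pulse of a late stage $n$ starts with $\rho\le r_n$, and it changes $z$ by at most

$$
1+V_\star C\log(2+n)=o(T_n).
$$

The completed pulses thus contribute $o(t)$ to $z(t)$. If $t$ lies in stage $n+1$, then by (10) the time spent in resets and in an unfinished pulse is at most

$$
D_1+\sum_{k\le n}M_kT_k/k .
$$

This is $o(t)$, because $\sum_{k\le n}M_kT_k\le t$. Since $|\dot z|\le2V_\star$, we obtain $z(t)=o(t)$. Theorem 4.1 gives the upper bound on $V_{\rm ol}$. ∎

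When NA fails, the roll angle about the dipole can never be erased. The next result gives the exact cost.

**Theorem 4.9.** *Suppose that $F$ is axisymmetric about $m$. Let $h_1,h_2$ be the eigenvalues of the quadratic form $\tau\cdot G\tau$ on $m^\perp$. Then*

$$
V_\star=\max(|h_1|,|h_2|),\qquad V_{\rm ol}=\tfrac12|h_1+h_2| .
$$

**Proof.** Here $F\tau=\lambda\tau$ on $m^\perp$, so (2) gives the first formula. We have $G(m^\perp)\subset m^\perp$, and a shift of the reference point along $m$ makes $G$ symmetric on this plane. Put $h=(h_1+h_2)/2$, and let $Z_\psi$ be the rotation by $\psi$ about $m$. The average of $Z_\psi GZ_\psi^\top$ over $\psi$ equals $hI$ on $m^\perp$.

If $R(t)$ is a free solution, then so is $R(t)Z_\psi$, with velocity $RZ_\psi GZ_\psi^\top\tau$. The average of these velocities is $hR\tau$, which has norm at most $|h|$. A speed $V$ that is guaranteed for almost every orientation is guaranteed for almost every $\psi$ in some such family. Fatou's lemma then gives $V\le|h|$.

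For the converse, let $\sigma=\pm1$ satisfy $\sigma h=|h|$. Take a unit vector $k_0$ with $k_0\cdot\ell=\epsilon\in(0,1)$, and set

$$
B_0=\epsilon k_0+\sigma\,\ell\times k_0,\qquad B(t)=\exp(\sigma\lambda t[\ell])B_0 .
$$

Then $|B|=1$. In the frame rotating with the field, the dipole direction $k$ obeys

$$
\dot k=\lambda\big(B_0-(B_0\cdot k)k-\sigma\,\ell\times k\big).
$$

This is a conformal vector field on the sphere. It vanishes at $k_0$, where its divergence is $-2\lambda\epsilon$. Its flow consists of Möbius maps with a sink at $k_0$, so all points but one converge exponentially to $k_0$.

In the same frame, the torque tends to $\tau_0=\sigma(\ell-\epsilon k_0)$. The angular velocity relative to that frame tends exponentially to $\lambda\tau_0-\sigma\lambda\ell=-\sigma\lambda\epsilon k_0$. The swimmer therefore approaches a uniform roll about $k_0$, which performs the average over $\psi$. Its mean speed along $\ell$ is $h\,\ell\cdot\tau_0=|h|(1-\epsilon^2)$. Now let $\epsilon\to0$. ∎

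### 4.4. Step 4: Straight-line path following

In this step $p$ is any measured point of the body, and $p^\perp$ is its cross-track error. Suppose first that $d\equiv d_0$ and $\nu=0$. By (4), $|p(t)-td_0|\le V_\star t+O(1)$. Any controller that achieves $p^\perp(t)=o(t)$ must therefore have

$$
|d_0^\perp|\le V_\star,\qquad \limsup_{t\to\infty}\frac{\ell\cdot p(t)}t\le\ell\cdot d_0+\sqrt{V_\star^2-|d_0^\perp|^2}. \tag{11}
$$

Under NA, position measurements suffice to approach both bounds.

**Theorem 4.10.** *Assume NA, and let $0<V<V_\star$. There are $T,K',\delta_0>0$ and, for each $\delta\in[0,\delta_0]$, a randomized controller that uses only samples of $p$ and does not know $d_0$, with the following property. Suppose that (6) holds and $|d_0^\perp|+(K'+1)\delta<V$. Then, from every initial state and with probability one, $p^\perp$ is bounded, and the sampling instants $t_j$ satisfy*

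$$
\limsup_{j\to\infty}|p^\perp(t_j)|\le K'T\delta .
$$

*If $\delta=0$, the mean speed along the line is $\ell\cdot d_0+\sqrt{V^2-|d_0^\perp|^2}$.*

**Proof.** Choose $T\ge1$ with $VT/V_\star+C\log(2+VT)\le T$. For each $|v|\le V$, Proposition 4.4 then gives a contracting pulse with displacement $Tv$, which we pad to duration $T$. Let $r,K$ be as in Corollary 4.5, and put $K'=2K^2+K+1$. Take the resets of Corollary 4.7 for $(r/2,1/2)$. Choose $\delta_0\le r/(2K)$ so small that the disturbances move the final orientation of a reset by at most $r/2$. All pulses can be selected measurably, since they form a countable union of compact sets on which label and duration are continuous.

The controller first switches the field off for unit time and records the displacement $\hat d$, so that $|\hat d-d_0|\le\delta$. It then starts an *attempt*. An attempt begins with a reset $B_U$, where $U$ is drawn uniformly and independently of the past. It continues, for $j=0,1,\dots$, with the pulse of displacement $Tv_j$, where

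$$
x_j=\frac{p^\perp(t_j)}T,\qquad v_j^\perp=-\operatorname{sat}(x_j+\hat d^\perp),\qquad \ell\cdot v_j=\sqrt{V^2-|v_j^\perp|^2}.
$$

Here $\operatorname{sat}$ is the radial projection onto the disc of radius $V$, as in the saturated law of [1]. After each pulse the controller computes

$$
w_j=\frac{p(t_{j+1})-p(t_j)}T-v_j-\hat d .
$$

It starts a new attempt, with $j$ reset to zero, unless

$$
|w_j|\le2^{-j}Kr+K'\delta. \tag{12}
$$

Conditionally on the past, a reset ends with $\rho\le r$ with probability at least $\frac12$. In that event (7) gives $\rho(R(t_j))\le\min(r,\ 2^{-j}r+2K\delta)$ for all $j$, so (12) never fails. Hence, with probability one, there is a last attempt, and (12) holds throughout it.

Put $\Delta=V-|\hat d^\perp|$, so that $\Delta>K'\delta$. During the last attempt, $x_{j+1}=x_j+\hat d^\perp+v_j^\perp+w_j^\perp$. Therefore

$$
|x_{j+1}|\le\max(|x_j|-\Delta,0)+|w_j| .
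$$

By (12), eventually $|w_j|\le\Delta'$ for some $\Delta'<\Delta$. Then $|x_j|$ decreases by at least $\Delta-\Delta'$ per step until $|x_j|\le\Delta$, and from that point on $|x_{j+1}|\le|w_j|$. This proves the sampled bound. Since $\dot p$ is bounded, so is $p^\perp$. If $\delta=0$, then $\hat d=d_0$, $w_j\to0$ and $v_j^\perp\to-d_0^\perp$, which gives the stated speed. ∎

## 5. Examples

**Helical swimmers.** Consider an ideal helix with axis $e_2$, magnetized across its axis, with $F=\operatorname{diag}(\mu,\lambda,\mu)$ and $GF^{-1}=e_{11}e_2e_2^\top$. Here $e_{11}\ne0$ is the propulsion coefficient of [1], and the angular step-out frequency is $\Omega_{\rm SO}=\lambda$. Formula (2) gives $V_\star=|e_{11}|\Omega_{\rm SO}$. For this swimmer, no waveform enlarges the disc of permissible velocities used in [1].

The full matrix in [1] also couples a transverse rotation to axial translation. To see the effect of such a term, add $e'e_2e_3^\top$ to $GF^{-1}$. At $\tau=(0,\cos\phi,\sin\phi)$, the quotient in (2) is $|e_{11}\lambda+e'\mu\phi|+O(\phi^2)$. So $V_\star>|e_{11}|\Omega_{\rm SO}$ whenever $e'\ne0$: a slight wobble is faster than aligned rotation.

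**V-shaped propellers.** A V-shape magnetized along its symmetry axis has [7]

$$
F=\operatorname{diag}(f,\lambda,\mu),\qquad G=g(e_2e_3^\top+e_3e_2^\top),\qquad\lambda>\mu,\ g\neq0 .
$$

Its steady speed is zero if $b_2b_3=0$, and otherwise equals

$$
v(b)=|g|(\lambda+\mu)\big(\lambda^2/b_2^2+\mu^2/b_3^2\big)^{-1/2}.
$$

The Cauchy–Schwarz inequality gives $V_\star=|g|$. By (3), the characteristic polynomial $z^3+a_1z^2+a_2z+a_3$ of $J(b)$ has $a_1=(\lambda+\mu)b_1$ and

$$
a_1a_2-a_3=\lambda\mu b_1\big((\lambda+\mu)b_1^2-(\lambda-\mu)(b_2^2-b_3^2)\big).
$$

Exponential stability requires both quantities to be positive. Since $|b|\le1$, this forces $\lambda b_2^2+\mu b_3^2<(\lambda+\mu)/2$. By Cauchy–Schwarz again, every exponentially stable steady motion has

$$
\frac{v(b)}{V_\star}<\frac{(\lambda+\mu)^{3/2}}{\sqrt2\,(\lambda^{3/2}+\mu^{3/2})}<1 .
$$

The middle expression is about $0.92$ for the sample propeller of [7], where $\lambda/\mu\approx2.75$. It tends to $1/\sqrt2$ as $\lambda/\mu\to\infty$. The open-loop field of Theorem 4.8 reaches the ratio $1$ at the same field amplitude.

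**A saddle and an exceptional swimmer.** With the same $F$ and $G=ge_3e_3^\top$, the fastest steady motions have $b=\pm e_2$. Their eigenvalues are $0$ and $\pm\sqrt{\mu(\lambda-\mu)}$, so they are exponentially unstable, yet Theorem 4.8 still applies. If instead we keep the V-shape's $G$ and set $\lambda=\mu$, then $h_{1,2}=\pm g$. Theorem 4.9 gives $V_\star=|g|$ but $V_{\rm ol}=0$.

## 6. Concluding Remarks and Future Research Directions

For a free rigid swimmer with a permanent dipole, steady conical rotation sets the speed limit among all bounded uniform fields. Ignorance of the orientation lowers this limit exactly when $F$ is axisymmetric about the dipole and $h_1\ne h_2$.

The results have three limitations. First, the constructions need the mobilities, and we have not estimated their transients, which may be long. Second, Theorem 4.10 makes the cross-track error small only at the sampling instants. Between samples the error is merely bounded, which is weaker than the practical convergence sought in [1]. Third, weight is covered only as a small disturbance.

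It remains to find the exact speed limit of heavy swimmers and to design short contracting pulses. It is also open whether one open-loop field can attain $V_\star$ from every initial orientation.
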